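\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bff}{\bm{f}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Partial Signals and Varying Consumption:\\ From Truthful Bills to Capacity Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A center bills a player for $T$ rounds of consumption, but sees only the consumption net of an i.i.d.\ random production. The player may report any value at or above this signal, and her bill is a function of her reports. Wu, Khodabakhsh, Li, Nikolova and Pountourakis studied this game with constant consumption. We determine what can be achieved when consumption varies in $[0,1]$ and may react to past production. We assume that production is not identically zero and can be arbitrarily small.

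Suppose that no player can save more than $o(T)$ in expectation by lying. We prove that, on paths with finitely many levels and bills at most $2T$, the mechanism is within $o(T)$ of a menu of $e^{o(T)}$ capacity profiles: the player pays for the cheapest profile that lies above her consumption. Conversely, every menu of this size can be offered with an $o(T)$ incentive to lie.

It follows that the least truthful, cost-recovering price of a finite-valued stationary ergodic consumption process is the expected value of the highest level that its remote past leaves possible. This price does not depend on the production distribution, and it equals the mean consumption exactly when the entropy rate is zero. We also find the optimal price of Markov consumption when players cannot react to production, and the optimal price under Bernoulli signals when truthfulness is not required.
\end{abstract}

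\section{Introduction}

A player uses a service round after round, and a center wants to charge her for what she uses. In each round the center sees a random lower bound on her consumption. The player sees the same bound and then submits a report, which the center accepts as long as it is not below the bound. The center must price the sequence of reports so that the player has no reason to shade them.

Wu, Khodabakhsh, Li, Nikolova and Pountourakis \cite{wu} introduced this game as a model of net metering. The meter of a household with solar panels shows gross consumption minus production. If grid costs are recovered from the meter reading, part of that household's share falls on its neighbors \cite{gautier,khodabakhsh}. The \emph{flux mechanism} of \cite{wu} asks for gross consumption and adds a penalty $r|b_t-b_{t-1}|$ whenever the report $b_t$ changes. Under Bernoulli signals and a suitable rate $r$, a player with constant consumption tells the truth and pays exactly for what she uses.

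Constancy is what makes a change of report suspicious. Real consumption, however, follows weekly and seasonal patterns and also fluctuates at random. One would like to replace ``constant'' by a realistic class of consumption paths, with a more elaborate penalty if necessary. In this paper we find out how far this can go.

The answer is a familiar kind of contract. Under a \emph{capacity subscription}, a customer pays for an upper bound on her consumption, whether or not she uses all of it. We show that a nearly truthful mechanism is, approximately, a small menu of such bounds. The bounds can follow any perfectly predictable pattern, but random fluctuations must be charged at their peak.

\subsection{Our Contribution}

Consumption $D_t$ lies in $[0,1]$ and the signal is $(D_t-g_t)_+$, where the productions $g_t$ are i.i.d. Throughout, production is not identically zero and can be arbitrarily small. A mechanism is an arbitrary bill $\phi(b_1,\dots,b_T)$. It is \emph{$\eps$-truthful} if no player saves more than $\eps T$ in expectation by lying, including players whose consumption reacts to past production. It is \emph{cost-recovering} if the bill is at least the total reported consumption. We ask the following question.
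\begin{quotation}
\noindent When consumption varies, which bills can be charged truthfully, and how close to actual consumption can they be?
\end{quotation}

The production distribution enters through the numbers
\[
\eta_k=\Pr(g_1+\dots+g_k<1),
\]
which tend to zero at least exponentially. For the $Ber(p)$ signal of \cite{wu}, which reveals everything with probability $p$ and nothing otherwise, $\eta_k=p^k$.

\medskip
\noindent{\bf Main Result 1} (Theorem \ref{thm:menu})
{\em Fix $m\ge2$ consumption levels. Let $\phi$ be $\eps$-truthful, with $(k+2)\eps\le1$ and $1/T\le\eta_k\le1/2$. There is a menu $\M$ of profiles with
\[
\ln|\M|=O\big((\eta_kT+\ln T)\ln(m/\eta_k)\big)
\]
such that every path $\bD$ on these levels with $\phi(\bD)\le2T$ satisfies
\[
\big|\phi(\bD)-\min\{\phi(\bE):\bE\in\M,\ \bE\ge\bD\}\big|\le\big((k+2)\eps+\eta_k\big)T.
\]}

If $\eps\to0$, we can let $k$ grow slowly and obtain $e^{o(T)}$ profiles with error $o(T)$. Our second result is a converse, governed by the same numbers $\eta_k$. Its penalty grows logarithmically in the number of rounds in which the player exceeds her profile.

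\medskip
\noindent{\bf Main Result 2} (Theorems \ref{thm:converse} and \ref{thm:sharp})
{\em If $\ln(1+k|\M|)\le\eta_kT$, there is an $O(1/k)$-truthful cost-recovering mechanism that charges at most $\sum_tE_t$ for every path below a profile $\bE\in\M$. The constant depends on the production distribution.

Only flat fees are exactly truthful. Under $Ber(p)$, the least $\eps$ of a cost-recovering mechanism that bills every constant path within one unit of its consumption is}
\[
(1+o(1))\,\frac{\ln(1/p)}{\ln T}.
\]

Together, these results say exactly how far the assumption of constant consumption can be relaxed.

\medskip
\noindent{\bf Main Result 3} (Theorems \ref{thm:class} and \ref{thm:price})
{\em Fix finitely many levels, and consider cost-recovering mechanisms with $\eps\to0$. A set of paths can be billed within $o(T)$ of consumption if and only if it has $e^{o(T)}$ elements. The least price per round of a stationary ergodic consumption process is
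\[
\Ex\big[\max\{a:\Pr(D_0=a\mid\text{remote past})>0\}\big].
\]
This equals the mean consumption if and only if the process has zero entropy rate.}
\medskip

The production distribution does not appear in this formula. An irreducible aperiodic Markov chain is billed at its peak level, however rarely it gets there, even if the signal reveals the consumption in $99\%$ of the rounds.

Finally, we weaken the incentive requirement in two ways. A player is \emph{exogenous} if her consumption is independent of her production. A mechanism is \emph{cheat-proof} if no strategy pays less than the consumption in expectation, although lying may be cheaper than telling the truth.

\medskip
\noindent{\bf Main Result 4} (Theorems \ref{thm:exo} and \ref{thm:cvar})
{\em If truthfulness is required only for exogenous players, the price of an irreducible aperiodic Markov chain on finitely many levels is the maximum cycle mean of its transition graph. Under $Ber(p)$, the least expected bill that a cheat-proof mechanism can charge for truthfully reported, finite-valued consumption is $\sum_t\Ex[\CVaR_p(D_t\mid D_1,\dots,D_{t-1})]$, where $\CVaR_p$ is the mean of the top $p$-fraction of a distribution.}
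\medskip

Table \ref{tab} compares the three requirements. The last one also explains the flux mechanism: with rate $1/(2p)$ it is, up to boundary terms, the cheat-proof tariff that uses yesterday's report as today's forecast.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.4}
\centering
\begin{tabular}{|l|l|}
\hline
Requirement & Least price per round\\\hline
Truthful for all players & highest level\\\hline
Truthful for exogenous players & highest mean level along a cycle\\\hline
Cheat-proof, under $Ber(p)$ & $\Ex[\CVaR_p(D_1\mid D_0)]$\\\hline
\end{tabular}
\caption{The price of stationary, irreducible and aperiodic Markov consumption.}
\label{tab}
\end{table}

\subsection{Related Works}

The closest work is \cite{wu}, which builds on \cite{khodabakhsh}. For constant consumption, it gives the exact penalty threshold of the flux mechanism under Bernoulli signals, approximate truthfulness under other signals, and cost-sharing versions of both. Appendix~A of its arXiv version suggests that a larger penalty rate handles consumption that varies in a known range. This cannot hold if the player is to report $D_t$ in every round. When consumption rises in the last round and the signal is zero, repeating the previous report lowers the bill at any rate. Theorem \ref{thm:sharp} shows that no other nonconstant bill avoids the problem.

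Green and Laffont \cite{green} introduced partial verification. They showed that the revelation principle can fail when the ability to imitate another type is not transitive. The gap between the first and last rows of Table \ref{tab} is an instance of this failure, and composing feasible lies into a chain is a standard argument in that literature. Probabilistic and noisy verification are studied in \cite{caragiannis,ball,meir}, and under-reporting by prosumers in two-stage markets in \cite{koumpis}. The taxation principle \cite{hammond} represents truthful mechanisms as menus, with no bound on the size of the menu. Capacity subscription has been proposed as an electricity tariff for other reasons \cite{doorman}.

Our proof of Main Result 1 borrows from the container method \cite{kleitman,balogh,saxton} the idea that a short fingerprint of an object determines a set containing it. Here the fingerprint is designed to arise from a chain of lies, so that incentive constraints bound the price of the container. The estimate behind Main Result 2 is a martingale form of Occam's razor \cite{blumer}. It is close to the analysis of sampling from adaptive streams by Ben-Eliezer and Yogev \cite{beneliezer}; see also \cite{alon}. The role of zero entropy in separating a signal from independent noise goes back to Furstenberg \cite{furstenberg}. Theorem \ref{thm:cvar} uses the formula of Rockafellar and Uryasev \cite{rockafellar} for conditional value-at-risk.

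\section{Problem Statement}

There are $T\ge2$ rounds, numbered forward. Consumption lies in a known range, which we rescale to $[0,1]$. The productions $g_1,\dots,g_T$ are independent draws from a distribution $F$ on $[0,\infty)$. Round $t$ runs as follows.
\begin{itemize}
\item The player's gross consumption $D_t\in[0,1]$ is determined.
\item The production $g_t$ is drawn, and the center observes $y_t=(D_t-g_t)_+$.
\item The player submits a report $b_t\in[y_t,1]$.
\end{itemize}
At the end she pays $\phi(\bb)$. The \emph{mechanism} $\phi:[0,1]^T\to[0,\infty)$ is any Borel function. We write $|\bb|=\sum_tb_t$, and compare paths coordinate by coordinate.

We assume throughout that
\begin{equation}\label{eq:assume}
F(\{0\})<1\qquad\text{and}\qquad F([0,\alpha])>0\ \text{ for every }\alpha>0.
\end{equation}
Then $0<\eta_k\le e\,(\Ex e^{-g_1})^k$, so $\eta_k\to0$ at least exponentially. The $Ber(p)$ signal, for $0<p<1$, is the case where $g_t=0$ with probability $p$ and $g_t=1$ otherwise.

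A \emph{player} has private randomness $\omega$, independent of the productions. Her consumption $D_t$ is a function of $(\omega,g_1,\dots,g_{t-1})$. For example, she may put off a chore after a cloudy day. She is \emph{exogenous} if $\bD$ depends on $\omega$ only. A \emph{strategy} chooses $b_t\in[y_t,1]$ as a function of $(\omega,g_1,\dots,g_t)$.

\begin{definition}
A mechanism is \emph{$\eps$-truthful} if $\Ex\phi(\bD)\le\Ex\phi(\bb)+\eps T$ for every player and every strategy. It is \emph{cost-recovering} if $\phi(\bb)\ge|\bb|$ for all $\bb$.
\end{definition}

As in the flux mechanism, signals only restrict the reports. This loses nothing if a truthful player's bill must be the same for all signals $\bm y\le\bD$, because every transcript then looks truthful. The definition also covers tariffs with no reports. A nondecreasing tariff $\phi(\bm y)$ on the meter readings is $\eps$-truthful exactly when panels save no player more than $\eps T$ in expectation. Our results therefore describe the monotone tariffs that remove free-riding.

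\section{Truthful Mechanisms and Capacity Menus}\label{sec:menus}

A \emph{menu} is a nonempty finite set $\M\subseteq[0,1]^T$ of \emph{profiles}. A profile $\bE$ \emph{covers} a path $\bD$ if $\bE\ge\bD$. We first extract a small menu from a truthful mechanism, and then build a truthful mechanism from a small menu. Omitted proofs are in Appendix \ref{app:menus}.

\subsection{Basic Lies}

Only two kinds of lie are needed. A player may report a fixed path above her consumption, or she may report her signal. The signal of one player could be the consumption of another, so the second lie can be repeated.

\begin{lemma}[Basic Lies]\label{lem:lies}
Let $\phi$ be $\eps$-truthful.
\begin{itemize}
\item[(i)] If $\bm u\le\bm v$, then $\phi(\bm u)\le\phi(\bm v)+\eps T$. In particular, $\phi$ is bounded.
\item[(ii)] Let $g^j_t$, for $j\le k$ and $t\le T$, be independent draws from $F$, independent of $\omega$. Let $W^0_t\in[0,1]$ be a function of $\omega$ and of the $g^j_s$ with $s<t$. Set $W^j_t=(W^{j-1}_t-g^j_t)_+$. Then
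\[
\Ex\phi(\bW^0)\le\Ex\phi(\bW^k)+k\eps T.
\]
\end{itemize}
Truthfulness for exogenous players suffices for (i), and for (ii) when $\bW^0$ is deterministic.
\end{lemma}

The path $\bW^k$ is nonzero in at most an $\eta_k$-fraction of the rounds on average, yet it pays almost as much as $\bW^0$. We use this in reverse. Given a random path $\bD$, we record only the rounds in which $D_t$ is unexpectedly high, judged from what has been recorded so far. This sparse record determines a profile that covers $\bD$. It also dominates what remains of a path above that profile after $k$ lies. Hence the profile costs little more than $\bD$.

\begin{lemma}[Fingerprints]\label{lem:finger}
Let $\phi$ be $\eps$-truthful, let $A\subseteq[0,1]$ be finite, and let $\eta_k\le\eta<1$. Every random path $\bD\in A^T$ can be coupled with a random word $\bff\in(A\cup\{*\})^T$ so that, for some deterministic map $\bff\mapsto\bE(\bff)\in A^T$:
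\begin{itemize}
\item[(i)] $\bE(\bff)\ge\bD$ almost surely;
\item[(ii)] the events $\{f_t\ne*\}$ are independent and have probability $\eta$;
\item[(iii)] $\Ex\phi(\bE(\bff))\le\Ex\phi(\bD)+(k+2)\eps T$.
\end{itemize}
\end{lemma}

\subsection{Main Theorems}

Lemma \ref{lem:finger} holds for every distribution of $\bD$, so a greedy covering argument turns it into a statement about individual paths.

\begin{theorem}\label{thm:menu}
Let $A\subseteq[0,1]$ have $m\ge2$ elements. Let $\phi$ be $\eps$-truthful, and suppose that $(k+2)\eps\le1$ and $\max\{\eta_k,1/T\}\le\eta\le1/2$. There is a menu $\M\subseteq A^T$ with
\[
\ln|\M|\le C(\eta T+\ln T)\ln(m/\eta),
\]
where $C$ is an absolute constant, such that every $\bD\in A^T$ with $\phi(\bD)\le2T$ is covered and
\begin{equation}\label{eq:menu}
\phi(\bD)-\eps T\ \le\ \min_{\bE\in\M,\ \bE\ge\bD}\phi(\bE)\ \le\ \phi(\bD)+\big((k+2)\eps+\eta\big)T.
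\end{equation}
\end{theorem}

\begin{proof}
The left inequality is Lemma \ref{lem:lies}(i). Say that $\bE$ \emph{serves} $\bD$ if it covers $\bD$ and $\phi(\bE)$ is at most the right side of \eqref{eq:menu}. Let $U\subseteq A^T$ be a nonempty set of paths with bills at most $2T$. We find one profile that serves a large part of $U$.

Apply Lemma \ref{lem:finger} with $\bD$ uniform on $U$. The variable
\[
V=\phi(\bE(\bff))-\phi(\bD)-(k+2)\eps T
\]
satisfies $\Ex V\le0$ and $V\ge-3T$. Hence $\Pr(V\le\eta T)\ge\eta/(3+\eta)\ge\eta/4$.

Let $s=\lceil2\eta T+\log_2(8/\eta)\rceil$. By part (ii) of the lemma, the probability that $\bff$ has more than $s$ entries other than $*$ is at most $(1+\eta)^T2^{-s}\le\eta/8$. The number of words with at most $s$ such entries is
\[
\sum_{i\le s}\binom Ti m^i\le(m/\eta)^s\sum_i\binom Ti\eta^i\le(m/\eta)^se^{\eta T}=:Q.
\]
With probability at least $\eta/8$, the word $\bff$ is one of these and $\bE(\bff)$ serves $\bD$. So some single profile serves at least an $\eta/(8Q)$-fraction of $U$.

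Start with all paths in $A^T$ whose bills are at most $2T$. Add such a profile to the menu, remove the paths it serves, and repeat. There are at most $m^T$ paths, so none remains after $\lceil(8Q/\eta)T\ln m\rceil+1$ steps. Since $s=O(\eta T+\ln T)$, the size bound follows.
\end{proof}

If the all-ones path is billed at cost, then $\phi\le(1+\eps)T$ by Lemma \ref{lem:lies}(i), and the condition $\phi(\bD)\le2T$ is automatic.

For the converse, one cannot simply charge for the cheapest covering profile. A player who exceeds a cheap profile in one round could save a lot by hiding that round. A lie can reduce the \emph{number} of such rounds by only about a constant factor, however. This suggests charging for the logarithm of that number.

\begin{definition}[Subscription Mechanism]\label{def:sub}
Fix a menu $\M$ and parameters $\alpha\in[0,1]$ and $\lambda\in(0,1]$. Let
\[
S=\{0,\alpha,2\alpha,\dots\}\cap[0,1),\qquad L=\frac{\ln(1+|\M||S|)}{\lambda^2},\qquad\Lambda(x)=\frac{\ln(1+x/L)}{\ln(1+T/L)}.
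\]
Let $N(\bb,\bE,s)$ be the number of rounds with $b_t>E_t+s$. The \emph{subscription mechanism} is
\[
\phi(\bb)=\min\Big\{T,\ \min_{\bE\in\M,\,s\in S}\big(|\bE|+sT+T\Lambda(N(\bb,\bE,s))\big)\Big\}.
\]
\end{definition}

The next lemma bounds the gain from lying, even if all reports are chosen after the last signal.

\begin{lemma}\label{lem:gain}
Let $(\F_t)$ be a filtration and let $D_t\in[0,1]$ be $\F_{t-1}$-measurable. Let $H_t\in\F_t$ satisfy $\Pr(H_t\mid\F_{t-1})\ge p>0$. Let $\bb$ be any random path with $b_t\ge D_t-\alpha$ on $H_t$. Then the subscription mechanism satisfies
\[
\Ex\phi(\bD)\le\Ex\phi(\bb)+\Big(\alpha+\frac{\ln(1/p)+2\lambda}{\ln(1+T/L)}\Big)T.
\]
\end{lemma}

\begin{theorem}\label{thm:converse}
Let $k\ge2$ and $\eta_k<1$, and let $\M$ be a menu with $\ln(1+k|\M|)\le\eta_kT$. The subscription mechanism with $\alpha=2/k$ and $\lambda=1$ is cost-recovering, and it charges at most $|\bE|$ for every path covered by $\bE\in\M$. It is $\eps$-truthful for
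\[
\eps=\frac4k+\frac4{\ln(1/\eta_k)}=O(1/k),
\]
where the constant depends only on $F$.
\end{theorem}

\begin{proof}
The function $\Lambda$ is concave with $\Lambda(0)=0$ and $\Lambda(T)=1$, so $T\Lambda(x)\ge x$ on $[0,T]$. Cost recovery follows from $|\bb|\le|\bE|+sT+N(\bb,\bE,s)$. If $\bE$ covers $\bb$, the choice $s=0$ gives $\phi(\bb)\le|\bE|$.

Apply Lemma \ref{lem:gain} with $\F_t=\sigma(\omega,g_1,\dots,g_t)$, $H_t=\{g_t\le\alpha\}$ and $p=F([0,\alpha])$. If $k$ productions sum to less than $1$, more than half of them are at most $2/k$. Thus $\eta_k\le2^kp^{k/2}$, that is,
\[
\ln(1/p)\le\tfrac2k\ln(1/\eta_k)+2\ln2.
\]
Also $|S|\le k$, so $\ln(1+T/L)\ge\ln(1/\eta_k)$. Substituting these two bounds gives the stated $\eps$. It is $O(1/k)$ because $\eta_k$ decays at least exponentially.
\end{proof}

The following example shows that the menu size in Theorem \ref{thm:menu} is essentially necessary, up to a constant factor in $k$ and logarithmic factors in the exponent.

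\begin{example}
Fix a large $k$ and let $T\to\infty$. Let $\M$ consist of the $0/1$ paths with exactly $u$ ones. Theorem \ref{thm:converse} applies for some $u=\Theta(\eta_kT/\ln(1/\eta_k))$ with $u\le T/4$. It gives an $O(1/k)$-truthful mechanism that charges $u$ for each of these paths. A menu that reproduces these bills within $T/4$ must cover the paths by profiles with $|\bE|\le\phi(\bE)\le T/2$. Each such profile covers at most a $2^{-u}$-fraction of them, so at least $2^u$ profiles are needed.
\end{example}

Some incentive to lie is unavoidable. Under Bernoulli signals we can determine it asymptotically for mechanisms that, as in \cite{wu}, bill constant consumption at cost.

\begin{theorem}\label{thm:sharp}
Every $0$-truthful mechanism is constant. Under $Ber(p)$, let $\eps^*(T)$ be the infimum of those $\eps$ for which some $\eps$-truthful cost-recovering mechanism has $\phi(c\one)\le cT+1$ for all $c\in[0,1]$. Then
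\[
\eps^*(T)=(1+o(1))\,\frac{\ln(1/p)}{\ln T}\qquad\text{as }T\to\infty.
\]
Both statements remain true if truthfulness is required only for exogenous players.
\end{theorem}

\section{The Price of Varying Consumption}\label{sec:price}

Fix a finite set of levels $A\subseteq[0,1]$ with at least two elements. We first identify the sets of paths that can take the place of the constant paths. Omitted proofs are in Appendix \ref{app:price}.

\begin{theorem}\label{thm:class}
Let $\mathcal C_T\subseteq A^T$ be nonempty. The following are equivalent.
\begin{itemize}
\item[(i)] There are cost-recovering $\eps_T$-truthful mechanisms $\phi_T$ with $\eps_T\to0$ and
$\max_{\bD\in\mathcal C_T}(\phi_T(\bD)-|\bD|)=o(T)$.
\item[(ii)] $\ln|\mathcal C_T|=o(T)$.
\end{itemize}
\end{theorem}

When billing at cost is impossible, we ask for the smallest overcharge. Let $(D_t)_{t\in\mathbb Z}$ be a stationary process with values in $A$. Let $v(\eps,T)$ be the infimum of $\Ex\phi(D_1,\dots,D_T)/T$ over all cost-recovering $\eps$-truthful mechanisms. The mechanism may be tailored to this process, but it must be $\eps$-truthful for every player.

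\begin{definition}
The \emph{truthful price} of the process is the common value of $\lim_{\eps\downarrow0}\liminf_Tv(\eps,T)$ and $\lim_{\eps\downarrow0}\limsup_Tv(\eps,T)$, when they agree. The \emph{remote past} is the $\sigma$-field $\mathcal T=\bigcap_n\sigma(D_s:s\le-n)$. The \emph{predictable envelope} is the stationary process
\[
\overline D_t=\max\{a\in A:\Pr(D_t=a\mid\mathcal T)>0\}.
\]
\end{definition}

Note that $\overline D_t\ge D_t$ almost surely. We use two classical facts.
\begin{itemize}
\item[(1)] A finite-valued function of a finite-valued stationary process is $\mathcal T$-measurable, up to null sets, if and only if its shifts form a process of zero entropy rate \cite{rokhlin}. In particular, $\overline D$ has zero entropy rate.
\item[(2)] The Lempel--Ziv code is an injective binary encoding of $A^T$. For every stationary ergodic process on $A$, its length divided by $T$ converges almost surely to the entropy rate in bits \cite{ziv,cover}.
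\end{itemize}

The choice of a profile from a small menu carries little information per round. It can therefore rarely exclude a level that the distant past leaves reasonably likely.

\begin{lemma}\label{lem:info}
For every $\delta>0$ there is a $\rho>0$, depending on the process, with the following property. If $\bE$ is a function of $(D_1,\dots,D_T)$ that covers this path and takes at most $e^{\rho T}$ values, then $\Ex|\bE|\ge(\Ex\overline D_0-\delta)T$.
\end{lemma}

\begin{theorem}\label{thm:price}
The truthful price of a stationary ergodic process on $A$ is $\Ex\overline D_0$. It equals $\Ex D_0$ if and only if the process has zero entropy rate. Moreover, for each $\eps>0$ a single sequence of cost-recovering $\eps$-truthful mechanisms $\phi_T$ satisfies
\[
\limsup_T\ \Ex\phi_T(D_1,\dots,D_T)/T\le\Ex\overline D_0
\]
for all stationary ergodic processes on $A$.
\end{theorem}

\begin{proof}
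For the upper bound, choose $k$ so large that Theorem \ref{thm:converse} gives $\eps$-truthfulness. Let $\M_T$ be the set of words in $A^T$ whose Lempel--Ziv code has at most $\eta_kT/2$ bits. For large $T$ this menu satisfies the hypothesis of Theorem \ref{thm:converse}, and we use its subscription mechanism. For the remaining $T$ we charge the flat fee $T$. The envelope is stationary and ergodic, so by facts (1) and (2), $(\overline D_1,\dots,\overline D_T)\in\M_T$ with probability tending to one. The expected bill is therefore at most $T\,\Ex\overline D_0+o(T)$.

For the lower bound, fix $\delta>0$ and take $\rho$ from Lemma \ref{lem:info}. Choose $k$ so that $\eta=\eta_k$ satisfies $\eta\le\min\{\delta,1/2\}$ and $C\eta\ln(|A|/\eta)<\rho$. Let $\phi$ be cost-recovering and $\eps$-truthful, with $(k+2)\eps\le\min\{\delta,1\}$. Take the menu of Theorem \ref{thm:menu} and add the profile $\one$. For large $T$ the resulting menu has at most $e^{\rho T}$ elements.

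Every $\bD\in A^T$ is covered by a profile in this menu with $|\bE|\le\phi(\bD)+2\delta T$. If $\phi(\bD)\le2T$, this follows from \eqref{eq:menu} and $|\bE|\le\phi(\bE)$. Otherwise take $\bE=\one$. Lemma \ref{lem:info} now gives $\Ex\phi(\bD)\ge(\Ex\overline D_0-3\delta)T$, and $\delta$ was arbitrary.

Finally, $\Ex\overline D_0=\Ex D_0$ holds if and only if $\overline D_0=D_0$ almost surely, that is, if and only if $D_0$ is $\mathcal T$-measurable. By fact (1), this is equivalent to zero entropy rate.
\end{proof}

\begin{example}
A periodic pattern with a uniformly random phase has zero entropy rate, so it is billed at cost. The center does not need to know the pattern or its period. An irreducible aperiodic Markov chain has a trivial remote past, so its truthful price is its highest level.
\end{example}

\section{Extension: Weaker Requirements}\label{sec:ext}

We now examine how the price changes when less is asked of the mechanism. The proofs are in Appendix \ref{app:ext}.

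\subsection{Exogenous Players}

The players in the proof of Lemma \ref{lem:finger} react to past production. Define the \emph{exogenous price} in the same way as the truthful price, but require $\eps$-truthfulness only for exogenous players. The center can then charge for the peak of long averages instead of the peak of single rounds. For Markov consumption this is all that it gains.

\begin{theorem}\label{thm:exo}
The exogenous price of a stationary, irreducible and aperiodic Markov chain on $A$ is the largest mean level along a directed cycle of its transition graph.
\end{theorem}

If the chain can stay at its highest level for two rounds in a row, its exogenous price is still that level. On the other hand, a chain on $\{0,1\}$ that never has two consecutive ones has exogenous price $1/2$ and truthful price $1$. Players who react to production are thus needed for Theorem \ref{thm:price} in its full generality.

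\subsection{Giving Up Truthfulness}

Consider $Ber(p)$ signals. Call $\phi$ \emph{cheat-proof} if $\Ex\phi(\bb)\ge\Ex|\bD|$ for every player and every strategy.

A distribution $\mu$ on $A$ can be written as $p\mu^++(1-p)\mu^-$, where $\mu^+$ is supported on $[q,1]$ and $\mu^-$ on $[0,q]$ for an upper $p$-quantile $q$. Let $\CVaR_p(\mu)$ be the mean of $\mu^+$. Then
\begin{equation}\label{eq:cvar}
\CVaR_p(\mu)=q+\tfrac1p\,\Ex_{D\sim\mu}(D-q)_+.
\end{equation}

\begin{theorem}\label{thm:cvar}
Under $Ber(p)$, for any forecasts $q_t=q_t(b_1,\dots,b_{t-1})\in[0,1]$, the mechanism
\begin{equation}\label{eq:forecast}
\phi(\bb)=\sum_{t=1}^T\Big(q_t+\frac{(b_t-q_t)_+}p\Big)
\end{equation}
is cheat-proof and cost-recovering. For every random path $\bD\in A^T$, the minimum of $\Ex\phi(\bD)$ over all cheat-proof mechanisms is
\[
\sum_{t=1}^T\Ex\big[\CVaR_p(D_t\mid D_1,\dots,D_{t-1})\big],
\]
and it is attained by a mechanism of the form \eqref{eq:forecast}.
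\end{theorem}

With $q_t=b_{t-1}$ and $b_0=0$, the bill \eqref{eq:forecast} becomes
\[
|\bb|+\frac1{2p}\sum_{t=1}^T|b_t-b_{t-1}|+\Big(\frac1{2p}-1\Big)b_T.
\]
So the flux mechanism with rate $1/(2p)$ and a fixed fee $1/p$ is cheat-proof for arbitrary consumption. In particular, a player whose consumption has total variation at most $V$ gains at most $V/(2p)+1/p$ by lying. The flux mechanism therefore remains nearly truthful for slowly varying players. Theorem \ref{thm:price} gives the cost of extending that guarantee to all players.

\begin{example}
Let consumption move from $0$ to $1$ with probability $a\in(0,p]$, and from $1$ to $0$ with probability $c\in(0,1-p]$. Its mean is $a/(a+c)$. The best cheat-proof price per round tends to $1+c/p$ times the mean, while the truthful and exogenous prices are $1$. The ratio is unbounded as $a\to0$.
\end{example}

\section{Conclusion and Open Problems}

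When consumption varies and may react to past production, nearly truthful bills are nearly menus of subexponentially many capacity profiles. The assumption of constant consumption in \cite{wu} can be replaced by zero entropy, and for finite-valued stationary ergodic consumption it cannot be weakened further. Beyond that point the center must charge for unused capacity or accept that some players profit from lying.

Three questions remain. We determined the exogenous price for Markov chains, and it would be interesting to have an equally explicit formula for all stationary processes. The universal mechanism of Theorem \ref{thm:price} minimizes over a very large menu, and we do not know whether its guarantee can be achieved in polynomial time. Finally, in the cost-sharing model of \cite{wu} the bills must add up to a fixed total, and it is open which families of menus are compatible with that constraint.

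\appendix
\section*{Appendix: Missing Materials}

\section{Missing Proofs in Section \ref{sec:menus}}\label{app:menus}

\subsection{Proof for Lemma \ref{lem:lies}}

\begin{proof}
For (i), a player with deterministic consumption $\bm u$ can report $\bm v$ whatever her signals are. Taking $\bm v=\one$ shows that $\phi$ is bounded.

For (ii), fix $j$. Consider the player whose productions are $g^j_1,\dots,g^j_T$ and whose private randomness consists of $\omega$ and all $g^i_t$ with $i\ne j$. The value $W^{j-1}_t$ is a function of this randomness and of $g^j_1,\dots,g^j_{t-1}$. So $\bW^{j-1}$ is an admissible consumption, and it is exogenous when $\bW^0$ is deterministic. Her signals are $\bW^j$, and reporting them is a strategy. Thus $\Ex\phi(\bW^{j-1})\le\Ex\phi(\bW^j)+\eps T$. Sum over $j=1,\dots,k$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:finger}}

\begin{proof}
\underline{Reading the fingerprint from $\bD$.}
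Suppose that $f_{<t}=(f_1,\dots,f_{t-1})$ has been defined. Let $e_t=e_t(f_{<t})$ be the smallest $a\in A$ with $\Pr(D_t>a\mid f_{<t})\le\eta$. By minimality, and since $\eta<1$,
\[
\Pr(D_t>e_t\mid f_{<t})\le\eta<\Pr(D_t\ge e_t\mid f_{<t}).
\]
Mark round $t$ if $D_t>e_t$, and do not mark it if $D_t<e_t$. If $D_t=e_t$, decide by a fresh coin. Its bias depends on $f_{<t}$ and is chosen so that the conditional probability of a mark given $f_{<t}$ is exactly $\eta$. Set $f_t=D_t$ if the round is marked, and $f_t=*$ otherwise. This gives (ii).

Define $E_t(\bff)=f_t$ in marked rounds and $E_t(\bff)=e_t$ in the others. An unmarked round has $D_t\le e_t$, which gives (i).

Let $\mu_t(\cdot\mid f_{<t})$ be the distribution of $D_t$ given $f_{<t}$ and given that round $t$ is marked. It is supported on $[e_t,1]$. Conditionally on $f_{<t}$, the symbol $f_t$ is $*$ with probability $1-\eta$, and otherwise has distribution $\mu_t(\cdot\mid f_{<t})$.

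\medskip
\noindent\underline{Producing the fingerprint by $k$ lies.}
Take independent draws $g^j_t$ from $F$. Let $\omega=(u_t,v_t)_{t\le T}$ consist of further independent uniform variables. Since $\eta\ge\eta_k$, there is an event $Z_t$ of probability exactly $\eta$, determined by $(g^1_t,\dots,g^k_t,u_t)$, that contains the event $\{g^1_t+\dots+g^k_t<1\}$.

Define $\bW^0$ and $\bff'$ round by round. Use $v_t$ to draw $W^0_t$ from $\mu_t(\cdot\mid f'_{<t})$. Set $f'_t=W^0_t$ on $Z_t$, and $f'_t=*$ otherwise. The event $Z_t$ is independent of $(f'_{<t},W^0_t)$. By induction, $\bff'$ has the same distribution as $\bff$. The path $\bW^0$ satisfies the hypothesis of Lemma \ref{lem:lies}(ii), and we define $\bW^k$ as in that lemma.

Finally, draw $\bD'$ from the conditional distribution of $\bD$ given that its fingerprint is $\bff'$. Then $(\bD',\bff')$ has the distribution of $(\bD,\bff)$. In particular, $D'_t=f'_t$ whenever $f'_t\ne*$.

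\medskip
\noindent\underline{Comparing the bills.}
On $Z_t$ we have $E_t(\bff')=W^0_t$ and $W^k_t\le W^0_t=D'_t$. Off $Z_t$ we have $E_t(\bff')=e_t(f'_{<t})\le W^0_t$, and $W^k_t=0$ because the $k$ productions sum to at least $1$. Hence, almost surely,
\[
\bE(\bff')\le\bW^0\qquad\text{and}\qquad\bW^k\le\bD'.
\]
Applying parts (i), (ii) and again (i) of Lemma \ref{lem:lies}, we obtain
\[
\Ex\phi(\bE(\bff'))\le\Ex\phi(\bW^0)+\eps T\le\Ex\phi(\bW^k)+(k+1)\eps T\le\Ex\phi(\bD')+(k+2)\eps T.
\]
This is (iii).
\end{proof}

\subsection{Proof for Lemma \ref{lem:gain}}

\begin{proof}
For each $(\bE,s)\in\M\times S$, let $I_t$ be the indicator of $D_t>E_t+s+\alpha$, and set
\[
K=\sum_tI_t,\qquad K'=\sum_tI_t\,1_{H_t}.
\]
Every round counted by $K'$ has $b_t>E_t+s$, so $K'\le N(\bb,\bE,s)$. The indicator $I_t$ is $\F_{t-1}$-measurable, and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. Therefore
\[
\Ex\big[e^{-\lambda I_t1_{H_t}}\mid\F_{t-1}\big]\le1-p(1-e^{-\lambda})I_t\le\exp\Big(-\frac{p\lambda}{1+\lambda}I_t\Big).
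\]
Iterating over $t$ gives $\Ex\exp\big(\frac{p\lambda}{1+\lambda}K-\lambda K'\big)\le1$.

Let $R$ be the maximum of $0$ and of these exponents over all pairs $(\bE,s)$. Then $\Ex e^R\le1+|\M||S|$, and Jensen's inequality gives $\Ex R\le\lambda^2L$. For every pair,
\[
L+K\le\frac{1+\lambda}p\Big(L+K'+\frac R\lambda\Big)\le\frac{1+\lambda}p\,(L+K')\Big(1+\frac R{\lambda L}\Big).
\]
Taking logarithms, we get, simultaneously for all pairs,
\[
\Lambda(K)\le\Lambda(N(\bb,\bE,s))+\Delta,\qquad\text{where }\ \Delta=\frac{\ln(1/p)+\lambda+R/(\lambda L)}{\ln(1+T/L)}.
\]

We claim that $\phi(\bD)\le\phi(\bb)+(\alpha+\Delta)T$. This is clear if $\phi(\bb)=T$. Otherwise let $(\bE,s)$ attain the minimum that defines $\phi(\bb)$. If $s+\alpha\ge1$, then $\phi(\bD)\le T\le\phi(\bb)+\alpha T$. If $s+\alpha<1$, then $s+\alpha\in S$ and
\[
\phi(\bD)\le|\bE|+(s+\alpha)T+T\Lambda(K)\le\phi(\bb)+(\alpha+\Delta)T.
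\]
Take expectations and use $\Ex R/(\lambda L)\le\lambda$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:sharp}}

\begin{proof}
Apply Lemma \ref{lem:lies} with $\bW^0=\one$, which involves only exogenous players. Let $\pi_k=\Pr(\bW^k\ne\zero)\le T\eta_k$. Since $\phi\le\phi(\one)+\eps T$,
\begin{equation}\label{eq:chain}
\phi(\one)\le(1-\pi_k)\phi(\zero)+\pi_k\big(\phi(\one)+\eps T\big)+k\eps T.
\end{equation}
If $\eps=0$, choose $k$ with $\pi_k<1$. Then $\phi(\one)\le\phi(\zero)$. By Lemma \ref{lem:lies}(i), $\phi$ is nondecreasing, so it is constant.

Now consider $Ber(p)$. For the lower bound we may assume $\eps\le1$. We have $T\le\phi(\one)\le T+1$ and $\phi(\zero)\le1$. Take $k=\lceil\ln(T\ln T)/\ln(1/p)\rceil$, so that $\pi_k\le1/\ln T$. Dividing \eqref{eq:chain} by $T$ gives
\[
1\le\frac1T+\frac3{\ln T}+k\eps,
\]
and hence $\eps\ge(1-o(1))\ln(1/p)/\ln T$.

For the upper bound, let $\M$ consist of the constant profiles $(i/T)\one$ for $i=0,\dots,T$. Use the subscription mechanism with $\alpha=0$ and $\lambda=1/\ln T$. As in the proof of Theorem \ref{thm:converse}, it is cost-recovering, and it charges at most $\lceil cT\rceil$ for $c\one$. Here $L=O(\ln^3T)$. Lemma \ref{lem:gain} with $H_t=\{g_t=0\}$ shows that the mechanism is $\eps$-truthful for all players, with $\eps=(1+o(1))\ln(1/p)/\ln T$.
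\end{proof}

\section{Missing Proofs in Section \ref{sec:price}}\label{app:price}

\subsection{Proof for Theorem \ref{thm:class}}

\begin{proof}
Assume (ii). For each fixed large $k$, the menu $\mathcal C_T$ satisfies the hypothesis of Theorem \ref{thm:converse} for all large $T$. Letting $k$ grow slowly with $T$ gives (i), with no overcharge on $\mathcal C_T$ for large $T$.

Assume (i). Let $m=|A|$, and let $\gamma$ be the smallest gap between two levels. Fix $k$ with $\eta=\eta_k\le\gamma/4$. For large $T$, Theorem \ref{thm:menu} gives a menu in $A^T$ in which every $\bD\in\mathcal C_T$ is covered by a profile with
\[
|\bE|\le\phi_T(\bE)\le|\bD|+2\eta T.
\]
Since $\bE\ge\bD$, the two paths differ in at most $\beta T$ rounds, where $\beta=2\eta/\gamma\le1/2$. Counting Hamming balls around the profiles gives
\[
\limsup_T\frac{\ln|\mathcal C_T|}T\le C\eta\ln(m/\eta)+h(\beta)+\beta\ln m,
\]
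where $h$ is the binary entropy in nats. The right side tends to zero as $k\to\infty$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:info}}

\begin{proof}
Fix $n\ge1$ and $0<\theta\le1/|A|$. Write $D_{\le t}$ for the whole past up to round $t$. Let $a_t$ be the largest level $a$ with $\Pr(D_t=a\mid D_{\le t-n})\ge\theta$.

By reverse martingale convergence, $\Pr(D_0=a\mid D_{\le-n})\to\Pr(D_0=a\mid\mathcal T)$ almost surely for each $a$. Consider the event that the conditional distribution of $D_0$ given $\mathcal T$ puts mass more than $\theta$ on $\overline D_0$. On this event, $a_0\ge\overline D_0$ for all large $n$, and its probability tends to one as $\theta\to0$. By Fatou's lemma, we can choose $\theta$ and then $n$ so that $\Ex a_0\ge\Ex\overline D_0-\delta/2$.

Let $J_t=I(\bE;D_t\mid D_{\le t-n})$ be the conditional mutual information, in nats. Then
\[
J_t\le H(\bE\mid D_{\le t-n})-H(\bE\mid D_{\le t}).
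\]
The right side telescopes along each residue class modulo $n$. Hence $\sum_{t=1}^TJ_t\le nH(\bE)\le n\rho T$.

The quantity $J_t$ is also the expected relative entropy of the distribution of $D_t$ given $(\bE,D_{\le t-n})$ with respect to its distribution given $D_{\le t-n}$. On the event $\{E_t<a_t\}$, the first distribution gives no mass to $a_t$, because $D_t\le E_t$. The second gives it mass at least $\theta$. The relative entropy is then at least $-\ln(1-\theta)\ge\theta$. Thus $\Pr(E_t<a_t)\le J_t/\theta$, and by stationarity,
\[
\Ex|\bE|\ge\sum_{t=1}^T\big(\Ex a_t-\Pr(E_t<a_t)\big)\ge\Big(\Ex\overline D_0-\frac\delta2-\frac{n\rho}\theta\Big)T.
\]
Take $\rho=\delta\theta/(2n)$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:ext}}\label{app:ext}

\subsection{Proof for Theorem \ref{thm:exo}}

\begin{proof}
Let $M$ be the maximum cycle mean.

\medskip
\noindent\underline{Lower bound.}
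Choose $\ell$ so that all transition probabilities over $\ell$ or more steps are positive. Let $w$ be a word of length $n$ obtained by going around an optimal cycle a whole number of times, so that its levels sum to $nM$. Let $\bW^0$ be the deterministic path made of blocks of length $\ell+n$, each consisting of $\ell$ zeros followed by $w$. Fill any leftover rounds with zeros.

There is a $\theta>0$ such that, given all earlier blocks, the chain spells $w$ in the last $n$ rounds of a block with probability at least $\theta$. The indicators of these events stochastically dominate independent Bernoulli variables with mean $\theta$.

Choose $k$ with $n\eta_k\le\theta$, and define $\bW^k$ as in Lemma \ref{lem:lies}. The events that $\bW^k$ is nonzero on the respective blocks are independent and have probability at most $\theta$. We can therefore couple $\bW^k$ with the chain $\bD$ so that the chain spells $w$ in every block where $\bW^k$ is nonzero. Since $\bW^k\le\bW^0$, this coupling has $\bW^k\le\bD$.

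For a cost-recovering mechanism that is $\eps$-truthful for exogenous players, Lemma \ref{lem:lies} gives
\[
nM\Big\lfloor\frac T{\ell+n}\Big\rfloor=|\bW^0|\le\phi(\bW^0)\le\Ex\phi(\bD)+(k+1)\eps T.
\]
Divide by $T$. Let $T\to\infty$, then $\eps\to0$, and then $n\to\infty$.

\medskip
\noindent\underline{Upper bound.}
A walk with $n$ vertices decomposes into cycles and a simple path. Its mean level is therefore at most $c=\min\{1,M+|A|/n\}$.

Fix $\eps\in(0,1]$, and group the rounds into $T'=\lfloor T/n\rfloor$ blocks of length $n$. Let $\phi'$ be the subscription mechanism for $T'$ rounds with the one-element menu $\{c\one\}$, $\alpha=\eps/2$ and $\lambda=1$. Define
\[
\phi(\bb)=n\,\phi'(\text{block averages of }\bb)+(T-nT').
\]
This mechanism is cost-recovering, and it charges the chain at most $cT+n$.

Consider an exogenous player. Let $\F_i$ be generated by $\omega$ and the productions in the first $i$ blocks. All her block averages are $\F_0$-measurable. Let $H_i$ be the event that all productions in block $i$ are at most $\alpha$. It has conditional probability $F([0,\alpha])^n>0$ given $\F_{i-1}$. On $H_i$, her average report in the block is at least her average consumption minus $\alpha$. By Lemma \ref{lem:gain}, her gain from lying is at most $(\eps/2+o(1))T$, uniformly over players and strategies. So $\phi$ is $\eps$-truthful for exogenous players when $T$ is large. Since $n$ was arbitrary, the exogenous price is at most $M$.
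\end{proof}

\subsection{Proof for Theorem \ref{thm:cvar}}

\begin{proof}
Each term of \eqref{eq:forecast} is at least $b_t$, so the mechanism is cost-recovering. Both $q_t$ and $D_t$ are determined by $(\omega,g_1,\dots,g_{t-1})$. Given these variables, $b_t\ge D_t$ with probability at least $p$. The conditional expectation of the $t$-th term is therefore at least $q_t+(D_t-q_t)_+\ge D_t$, and the mechanism is cheat-proof.

Given the random path $\bD$, let $\mu_t(\cdot\mid b_{<t})$ be the distribution of $D_t$ given $D_{<t}=b_{<t}$. Let $q_t$ be its upper $p$-quantile, and let $q_t=0$ after histories of probability zero. By \eqref{eq:cvar}, the mechanism \eqref{eq:forecast} has the stated expected bill.

For the lower bound, consider the following player. After reporting $b_{<t}$, she draws her consumption $W_t$ from $\mu_t^+(\cdot\mid b_{<t})$. If $g_t=0$, she reports $W_t$. Otherwise her signal is zero, and she reports a fresh draw from $\mu_t^-(\cdot\mid b_{<t})$. Given $b_{<t}$, her report has distribution $p\mu_t^++(1-p)\mu_t^-=\mu_t$. Thus $\bb$ has the same distribution as $\bD$, and every cheat-proof mechanism satisfies
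\[
\Ex\phi(\bD)=\Ex\phi(\bb)\ge\sum_{t=1}^T\Ex W_t=\sum_{t=1}^T\Ex\big[\CVaR_p(D_t\mid D_1,\dots,D_{t-1})\big].\qedhere
\]
\end{proof}

\end{document}
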